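# Evaluating Repeated Decision Support under Hidden Confounding: the Price of the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A Decision Support System (DSS) that monitors a patient is consulted many times before the outcome is known. Boeken et al. (2024) evaluate a DSS without deploying it, by recording what an agent who has seen its prediction intends to do. Together with the confounders, this intended action forms a *domain pivot*. We ask what intended actions are worth when a case involves $H$ decisions, the confounders are hidden and change over time, and at most $k$ colleagues can be asked about each decision. We assume that the total influence of the DSS is bounded, so that an analyst who saw the confounders would pay nothing for the horizon. We show that the density ratio of every exact domain pivot can nevertheless have second moment at least $(1+1/k)^H$. A truncated weight avoids this exponential cost, and we prove upper and lower bounds of the same form on the minimax risk over all adaptive ways of asking. With $k$ of order $\log(1/\varepsilon)$, estimating the deployment effect to accuracy $\varepsilon$ takes polynomially many cases in $H$, and the optimal degree is $(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Without a limit on $k$, a total of order $H^2/\varepsilon^2$ opinions is necessary and sufficient.

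## 1 Introduction

A prediction that is shown to a doctor can change the treatment, and with it the outcome. One would like to know the size of this *deployment effect* before any patient is exposed to it. Boeken et al. (2024) suggest a design with two doctors. One sees the prediction and states an intended action. The other does not see it and treats the patient. If the common causes of action and outcome are recorded, and the two domains overlap, the deployment effect is identified and can be estimated by repeated regression.

One of their motivating applications is patient monitoring in intensive care. There, a decision is taken every hour, on the basis of bedside information that is only partly recorded. A colleague at the same bedside has access to this information, so intended actions tell us something about it. However, each intended action is noisy, and the noise accumulates over the stay. In this work we ask how the cost of evaluation grows with the number of decisions. The following example shows that the answer is not obvious.

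**Example 1.** At each of $H=100$ times, the right action $\xi_t\in\{-1,1\}$ is an unrecorded fair coin. Without the DSS, a doctor chooses at random. The DSS prompts a closer look, after which the right action is chosen with probability $0.525$. The adverse outcome $Y=1$ occurs if more than half of the decisions are wrong. Deployment lowers its probability from about $0.46$ to about $0.27$.

The actions are fair coins in both domains, so repeated regression on the actions reports no effect. One can remove this bias by keeping only the patients on whom the two doctors agreed at all times, and giving them weight $2^{100}$. No such patient will ever be seen, and we will show that no exact weight has a smaller variance. Yet the same two doctors suffice for a root mean squared error below $0.11$ with $10^4$ patients, and below $0.045$ with $10^6$ patients, whatever the outcome mechanism.

**Contributions.** We extend the causal model of Boeken et al. (2024) to $H$ decisions with arbitrary hidden states. We show that intended actions yield an exact domain pivot, but that exactness with $k$ opinions per decision forces a variance exponential in $H/k$ (Proposition 1). We then truncate the expansion of the weight, and control the truncation with a martingale inequality (Lemma 2 and Proposition 3). Our main result gives upper and lower bounds on the minimax risk that agree up to the values of constants (Theorem 4). It implies that the $j$-th order of the influence of the DSS becomes estimable at about $(H/k)^j$ cases, and that uniformly consistent evaluation requires a sample size superpolynomial in $H/k$, but no more (Corollary 5). Finally, we determine the total number of opinions needed when $k$ is unlimited (Theorem 6).

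### 1.1 Related work

Intended actions are used by Stensrud et al. (2024) to improve treatment regimes, and Plečko et al. (2026) question experts in order to discover confounders. Zhang et al. (2026) bound the effect of a new prediction model using an earlier trial, and Kolesár et al. (2026) bound policy effects using randomly assigned decision makers. For sequential decisions with hidden confounding, existing methods bound the strength of confounding (Namkoong et al., 2020; Kallus and Zhou, 2020) or impose rank or completeness conditions on proxies (Tennenholtz et al., 2020; Bennett and Kallus, 2024). We use additional opinions instead.

Our ingredients for a single decision are not new. Inverse sampling gives unbiased estimates of reciprocal probabilities (Haldane, 1945). Neu and Bartók (2013) use it for importance weights, and Athey et al. (2026) use it for causal effects when a stochastic algorithm can be replayed. With boundedly many replicates, one approximates the inverse propensity by a polynomial (Lee and Weidner, 2021; Ma et al., 2021), and an exponentially small identification error is familiar from panel data (Chernozhukov et al., 2013). Multiplying $H$ unbiased estimates calls for order $H$ replicates of each, as in pseudo-marginal Monte Carlo (Doucet et al., 2015). Our contribution is to determine what is possible with fewer replicates, and to prove lower bounds for all estimators and adaptive designs.

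Truncated expansions of importance weights appear in Tang et al. (2020), and related expansions in Farias et al. (2022), for policies whose probabilities are known. We discuss this connection in Appendix A. All proofs are in Appendix B.

## 2 Causal modelling of repeated decision support

A case consists of states $S_1,\dots,S_H$ in standard Borel spaces, actions $A_1,\dots,A_H$ in a known set of $m\ge2$ elements, and an outcome $Y\in[0,1]$. The state $S_t$ contains the earlier states and actions, the recorded features $X_t$, and any hidden variables. The DSS computes its predictions from the recorded history. We write $X=(X_1,\dots,X_H)$.

A domain specifies whether the DSS is deployed and with which parameters. In the *source* domain, $A_t$ is drawn from $p_t(\cdot\mid S_t)$. In the *target* domain, it is drawn from $q_t(\cdot\mid S_t)$. Both policies describe human behaviour and are unknown. The law of $S_1$, the transitions from $(S_t,A_t)$ to $S_{t+1}$, and the law of $Y$ given $(S_H,A_H)$ are arbitrary, but are shared by the two domains. Denoting the resulting laws by $P$ and $Q$, we want to estimate
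$$\tau:=\mathbb E_Q[Y]-\mathbb E_P[Y].$$
If the DSS is off in the source and on in the target, $\tau$ is the deployment effect. If the domains use two versions of the DSS, it is the retraining effect. Expectations without a subscript are under $P$.

We observe $(X,A_1,\dots,A_H,Y)$ for $n$ independent source cases. We may also ask colleagues for their intended actions, which we call *opinions*.

**Assumption 1 (Opinions).** Given the entire case, including $Y$, all opinions are independent. A *source opinion* at time $t$ has law $p_t(\cdot\mid S_t)$, and a *target opinion* has law $q_t(\cdot\mid S_t)$.

This describes a design in which the acting and consulted agents are drawn independently from one pool at each decision, have the same access to the case, and affect it only through the executed action.

**Assumption 2 (Overlap and bounded influence).** We have $p_t(a\mid s)\ge\eta$ for all $t,a,s$, and $P$-almost surely
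$$\sum_{t=1}^H\chi_t^2\le v,\qquad\text{where }\ \chi_t^2:=\sum_a\frac{\big(q_t(a\mid S_t)-p_t(a\mid S_t)\big)^2}{p_t(a\mid S_t)}.$$

For fixed $v$, this allows a nudge of order $H^{-1/2}$ at every decision. It also allows a large change at a bounded number of decisions, whose timing may depend on the hidden state. We write $\mathcal M$ for the class of models with horizon $H$ that satisfy both assumptions, for given $\eta\in(0,1/3]$ and $v>0$.

### 2.1 Evaluation when the confounders are known

Define
$$\Delta_t:=\frac{q_t(A_t\mid S_t)}{p_t(A_t\mid S_t)}-1,\qquad W^*:=\frac{dQ}{dP}=\prod_{t=1}^H(1+\Delta_t).$$
Then $\tau=\mathbb E[(W^*-1)(Y-\tfrac12)]$, and Lemma 2 below gives $\mathbb E[(W^*)^2]\le e^v$. An analyst who knew the states and the policies would thus have mean squared error at most $(e^v-1)/(4n)$, for every $H$. Any dependence on $H$ in what follows is the price of learning about them through opinions.

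### 2.2 Domain pivots and their overlap

Following Boeken et al. (2024), we call $\{X,Z\}$ a *domain pivot* if the law of $Y$ given $(X,Z)$ is the same in both domains. If moreover $Q(X,Z)\ll P(X,Z)$, with density ratio $\omega$, then
$$\mathbb E_Q[Y]=\mathbb E_Q\big[\mathbb E_P[Y\mid X,Z]\big]=\mathbb E_P[\omega Y].\tag{1}$$

A pivot can be built from opinions as follows. Fix an integer $r\ge1$. At time $t$, take a sequence of source opinions and a sequence of target opinions, where the executed action $A_t$ counts as the first element of the sequence of its own domain. Let $T_t+1$ be the position of the $(r+1)$-th occurrence of $A_t$ in the source sequence. Let $L_t$ be the number of occurrences of $A_t$ among the first $T_t$ elements of the target sequence. Put $W:=\prod_t(L_t/r)$. In the source domain, this amounts to asking pairs of colleagues until $r$ source opinions have agreed with the executed action.

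**Proposition 1.**

(a) *In every model of $\mathcal M$, the set $\{X,W\}$ is a domain pivot with density ratio $W$. In the source domain it uses $2mr$ opinions per decision on average, and $\mathbb E[W^2]\le\exp(2v+2H/r)$.*

(b) *For every $v>0$ there are states and policies satisfying Assumption 2 with the following property. Let $\omega$ be computed from the features, the actions and at most $k$ opinions per decision, requested without using $Y$. If $\mathbb E_P[\omega Y]=\mathbb E_Q[Y]$ for every outcome mechanism, then*
$$\mathbb E[\omega^2]\ge(1+1/k)^H.$$

By (1), part (b) applies to the density ratio of any domain pivot that is built from these data and is valid for all outcome mechanisms. The bound does not improve as $v\to0$.

## 3 Estimation

We now give up exactness. Let $e_j(x_1,\dots,x_H):=\sum_{t_1<\dots<t_j}x_{t_1}\cdots x_{t_j}$, with $e_0=1$ and $e_j=0$ for $j>H$. Then $W^*=\sum_j e_j(\Delta)$. These terms need not be orthogonal, because later states depend on earlier actions. They nevertheless obey the following bound.

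**Lemma 2.** *Let $\Delta_1,\dots,\Delta_H$ be any martingale differences whose conditional variances sum to at most $v$ almost surely. For all real $c_0,c_1,\dots$,*
$$\mathbb E\Big[\Big(\sum_j c_je_j(\Delta)\Big)^2\Big]\le\sum_j c_j^2\,\frac{v^j}{j!}.$$

The $j$-th term therefore has second moment at most $v^j/j!$. Its estimate from $k$ opinions per decision will have a variance bound of the form $(CH/k)^j/j!$. This suggests keeping only the first few terms.

### 3.1 The truncated weight

Let $k\ge3$ and $\ell:=\lfloor k/3\rfloor$. At time $t$, we collect three groups of $\ell$ opinions.

1. The first consists of target opinions. Let $\hat q_t$ be the fraction that equal $A_t$.
2. The second consists of source opinions. Let $\hat p_t$ be the fraction that equal $A_t$.
3. The third consists of source opinions, and together with $A_t$ it forms a panel of size $\ell+1$. Let $K_t$ be the number of panel members that equal $A_t$. Put $U_t:=(\ell+1)/K_t$ if all $m$ actions occur in the panel, and $U_t:=0$ otherwise.

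For a truncation order $J\ge0$, define
$$\hat\Delta_t:=(\hat q_t-\hat p_t)U_t,\qquad G_J:=\sum_{j=1}^Je_j(\hat\Delta),\qquad \hat\tau_J:=\frac1n\sum_{i=1}^nG_{J,i}\big(Y_i-\tfrac12\big).$$
Computing $G_J$ takes $O(HJ)$ operations. The variable $U_t$ estimates $1/p_t(A_t\mid S_t)$. Setting it to zero on incomplete panels makes its relative bias the same for all actions. As a result, the $\hat\Delta_t$ are exact martingale differences, and the bias does not grow with $H$.

**Proposition 3.** *Let $\beta:=\eta^{-1}e^{-\eta k/3}$ and $V:=2v+20H/(\eta k)$. In every model of $\mathcal M$,*
$$\big|\mathbb E[\hat\tau_J]-\tau\big|\le\sqrt{\frac{\beta v}{2}}+\frac12\Big(\sum_{j>J}\frac{v^j}{j!}\Big)^{1/2},\qquad \mathbb E[G_J^2]\le\sum_{j=1}^J\frac{V^j}{j!}.$$
*If the propensities $p_t(A_t\mid S_t)$ are recorded, one can instead take $\hat\Delta_t:=\hat q_t/p_t(A_t\mid S_t)-1$, with $\hat q_t$ based on $k\ge1$ target opinions. The bounds then hold with $\beta=0$ and $V=v+H/(\eta k)$.*

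**Example 1 (continued).** Here $v=1/4$ and the source propensities equal $1/2$. With one target opinion, $\hat\Delta_t$ is $1$ if the two doctors agree and $-1$ otherwise, so Lemma 2 applies with $V=100$. For $J=1$, the bias is at most $0.093$ and the variance at most $25/n$. For $J=2$, the bias is at most $0.027$ and the variance at most $1275/n$. This gives the errors quoted in the introduction.

### 3.2 Minimax risk

Could one do better by spending the opinions on informative cases or decisions? We allow a *procedure* to inspect all $n$ records, including the outcomes, and then to request opinions one at a time. Each request may depend on all earlier answers and on independent randomness.

**Definition (Minimax risk).** Let $R(n,b,k)$ be the infimum of $\sup_{\mathcal M}\mathbb E[(\hat\tau-\tau)^2]$ over procedures that request at most $k$ opinions on any one decision, and whose expected total number of requests is at most $bnH$ in every model.

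Thus $k$ is the largest and $b$ the average number of opinions per decision. Our upper bounds only use opinions collected at the time of the decision.

**Theorem 4.** *Fix $\eta\in(0,1/3]$ and $\bar v\ge1$. There are constants $0<c\le C$, depending only on $\eta$ and $\bar v$, such that the following holds for all $n\ge1$, $1\le k\le H$, $0<b\le k$ and $0<v\le\bar v$. With $N:=nb/k$ and*
$$\Phi(a):=v\,e^{-k/a}+\sum_{j\ge1}\frac{a^j}{j!}\min\Big\{v^j,\ \frac{(H/k)^j}{N}\Big\},$$
*we have*
$$c\,\Phi(c)\le R(n,b,k)\le C\,\Phi(C).$$
*If the source propensities are recorded, the same holds with the first term of $\Phi$ deleted.*

The first term is the identification error of a bounded panel, and does not involve the horizon. The sum says that each order $j$ is either ignored, at a cost in bias, or estimated, at a cost in variance. The upper bound is attained by the truncated weight on a random fraction $b/k$ of the cases.

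**Corollary 5.** *Fix $v$ and let $b=k$.*

(a) *Along any sequence with $H/k\ge2$, we have $R\to0$ if and only if $k\to\infty$ and $\log n/\log(H/k)\to\infty$.*

(b) *Let $k\to\infty$ and $(H/k)^{J-1}\ll n\ll(H/k)^J$ for a fixed integer $J\ge1$. Then*
$$c\,\frac{(cv)^J}{J!}\le\liminf R\le\limsup R\le\frac14\sum_{j\ge J}\frac{v^j}{j!}.$$

(c) *For each small $\varepsilon>0$, fix any $k\ge3\eta^{-1}\log\big(4v/(\eta\varepsilon^2)\big)$. Let $n_\varepsilon(H)$ be the least $n$ with $R\le\varepsilon^2$. The lower and upper limits of $\log n_\varepsilon(H)/\log H$ as $H\to\infty$ are both*
$$(2+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad\text{as }\varepsilon\to0.$$

Hence every fixed accuracy is attainable with polynomially many cases, but no single degree serves all accuracies.

### 3.3 Bias correction

The same weights correct performative bias. Let the DSS be on in the source and off in the target, and define the pseudo-label
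$$\tilde Y:=Y+G_J\big(Y-\tfrac12\big).$$
Apply Proposition 3 to the model started at $S_1=s$, and average over $s$ given $X_1$. This shows that $\mathbb E_P[\tilde Y\mid X_1]$ is almost surely within the bias bound of Proposition 3 of the baseline predictor $\mathbb E_Q[Y\mid X_1]$. One can therefore retrain by regressing $\tilde Y$ on $X_1$. If $G_J$ is computed from times $t,\dots,H$ only, the same argument applies to the risk given the recorded history when the DSS is withdrawn from time $t$ onwards.

## 4 Unbounded panels

If any number of colleagues can be asked, the relevant cost is the total number of opinions. In this setting it is optimal to use the exact pivot with $r\ge H$, on as many cases as the budget allows.

**Theorem 6.** *For all $n,H\ge1$, $b>0$ and $0<v\le\bar v$, up to factors that depend only on $\eta$ and $\bar v$,*
$$R(n,b,\infty)\asymp\min\Big\{v,\ \frac vn+\frac{H}{nb}\Big\}.$$
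*In particular, when $\varepsilon^2/v$ is below a small constant, accuracy $\varepsilon$ requires order $v/\varepsilon^2$ cases and order $H^2/\varepsilon^2$ opinions in total, and these amounts suffice.*

## 5 Discussion

We have determined how the cost of evaluating a DSS through intended actions depends on the horizon. With a bounded panel, an exact domain pivot has exponentially poor overlap, whereas any accuracy above the identification error can be reached at polynomial cost. The constants $c$ and $C$ in Theorem 4 differ. This does not affect the thresholds and the leading exponent in Corollary 5, but it leaves open the exact limiting risk in part (b).

Our results replace the assumption that confounders are recorded by an assumption on the design. It fails if the acting doctor has information that a consulted colleague could not have, or if intended actions differ systematically from real ones. We have also assumed strict overlap and an almost sure bound on the influence of the DSS. Relaxing these conditions, and choosing $J$ without knowing $v$, would be useful next steps.

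## References

- S. Athey, G. Imbens and Z. Ji. Estimating causal effects from data generated by stochastic algorithms. arXiv:2607.05792, 2026.
- A. Bennett and N. Kallus. Proximal reinforcement learning: efficient off-policy evaluation in partially observed Markov decision processes. *Operations Research*, 2024.
- P. Boeken, O. Zoeter and J. M. Mooij. Evaluating and correcting performative effects of decision support systems via causal domain shift. *CLeaR*, 2024.
- E. Carlen and P. Krée. $L^p$ estimates on iterated stochastic integrals. *Annals of Probability*, 1991.
- V. Chernozhukov, I. Fernández-Val, J. Hahn and W. Newey. Average and quantile effects in nonseparable panel models. *Econometrica*, 2013.
- A. Doucet, M. Pitt, G. Deligiannidis and R. Kohn. Efficient implementation of Markov chain Monte Carlo when using an unbiased likelihood estimator. *Biometrika*, 2015.
- V. Farias, A. Li, T. Peng and A. Zheng. Markovian interference in experiments. *NeurIPS*, 2022.
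- J. B. S. Haldane. On a method of estimating frequencies. *Biometrika*, 1945.
- N. Kallus and A. Zhou. Confounding-robust policy evaluation in infinite-horizon reinforcement learning. *NeurIPS*, 2020.
- M. Kolesár, J. L. Montiel Olea and J. Roth. Evaluating counterfactual policies using instruments. arXiv:2512.24096, 2026.
- S. Lee and M. Weidner. Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243, 2021.
- C. Ma, B. Zhu, J. Jiao and M. Wainwright. Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781, 2021.
- H. Namkoong, R. Keramati, S. Yadlowsky and E. Brunskill. Off-policy policy evaluation for sequential decisions under unobserved confounding. *NeurIPS*, 2020.
- G. Neu and G. Bartók. An efficient algorithm for learning with semi-bandit feedback. *ALT*, 2013.
- D. Plečko, P. Okanović, T. Hoefler and E. Bareinboim. Confounder detection via treatment intent: a new observational study design. arXiv:2605.26413, 2026.
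- Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.
- M. Stensrud, J. Laurendeau and A. Sarvet. Optimal regimes for algorithm-assisted human decision-making. *Biometrika*, 2024.
- Y. Tang, M. Valko and R. Munos. Taylor expansion policy optimization. *ICML*, 2020.
- G. Tennenholtz, S. Mannor and U. Shalit. Off-policy evaluation in partially observable environments. *AAAI*, 2020.
- J. Zhang, E. Skalnes, J. Chen and M. Oberst. Bounding the causal impact of ML-assisted decision-making via counterfactual correctness. arXiv:2607.21806, 2026.

## Appendix A. Relation to existing literature

### A.1 Expansions of importance weights

Tang et al. (2020) expand the value of a policy in products of centred importance ratios, which are analogous to our $e_j(\Delta)$. Their ratios can be evaluated exactly. In our model class, exact ratios would make truncation unnecessary, by Section 2.1. We truncate because the noise in the estimated ratios is much larger than the ratios themselves, and Theorem 4 shows that the resulting trade-off is unavoidable. Lemma 2 is a discrete relative of the moment bounds for iterated stochastic integrals of Carlen and Krée (1991).

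### A.2 Estimation through coordinatewise noise

In our lower bounds, each case carries a hidden vector of signs that is observed through independent noise. Population recovery has a similar observation model, and is also analysed by trading bias against variance (Polyanskiy et al., 2017). There the aim is to recover point masses at a given noise level. Here the aim is to estimate an exponential tilt, and the analyst chooses the noise level of each coordinate adaptively.

## Appendix B. Proofs

When the time and state are fixed, we write $p_a$ and $q_a$ for the action probabilities. Martingales indexed by $t$ refer to the filtration in which $\mathcal F_{t-1}$ is generated by $S_t$ and all opinions before time $t$. In particular, $\mathbb E[\Delta_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[\Delta_t^2\mid\mathcal F_{t-1}]=\chi_t^2$. We put $\kappa:=H/k$.

### B.1 The martingale inequality and the truncated weight

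**Proof of Lemma 2.** We may assume that $c_j=0$ for $j>d$, and use induction on $d$, simultaneously for all sequences and all $v$. The case $d=0$ is trivial.

Let $\sigma_t^2$ be the conditional variance of $\Delta_t$, and put
$$v_t:=\sum_{u\le t}\sigma_u^2,\qquad F_t:=\sum_jc_je_j(\Delta_1,\dots,\Delta_t),\qquad F_t':=\sum_jc_{j+1}e_j(\Delta_1,\dots,\Delta_t).$$
Then $F_t-F_{t-1}=F'_{t-1}\Delta_t$. These are square-integrable martingale differences, by the induction hypothesis and $\sigma_t^2\le v$.

Let $T(s):=\max\{t\in\{0,\dots,H\}:v_t\le s\}$. Since $T(s)=t-1$ for $v_{t-1}\le s<v_t$, we get
$$\mathbb E[F_H^2]=c_0^2+\mathbb E\Big[\sum_t(F'_{t-1})^2\sigma_t^2\Big]\le c_0^2+\int_0^v\mathbb E\big[(F'_{T(s)})^2\big]\,ds.$$
The variable $F'_{T(s)}$ is the polynomial $\sum_jc_{j+1}e_j$ evaluated at the sequence $\Delta_t\mathbf 1\{v_t\le s\}$. As $v_t$ is predictable, this is a martingale difference sequence whose conditional variances sum to at most $s$. By induction, the integrand is at most $\sum_jc_{j+1}^2s^j/j!$. Integrating proves the claim. ∎

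**Proof of Proposition 3.** Fix $t$ and condition on $S_t$. Let $\varphi_t$ be the probability that all actions occur in the panel. Since $m\le1/\eta$ and $\ell+1\ge k/3$,
$$0<1-\varphi_t\le m(1-\eta)^{\ell+1}\le\beta.$$
The panel members are i.i.d., so given the panel counts, the probability that $A_t=a$ is the count of $a$ divided by $\ell+1$. Hence $\mathbb E[U_t\mathbf 1\{A_t=a\}]=\varphi_t$, that is, $\mathbb E[U_t\mid A_t=a]=\varphi_t/p_a$.

Given $A_t=a$, the variable $K_t-1$ is binomial with parameters $\ell$ and $p_a$. The binomial theorem gives
$$\mathbb E\Big[\frac1{K_t(K_t+1)}\,\Big|\,A_t=a\Big]\le\frac1{(\ell+1)(\ell+2)p_a^2}.$$
As $K_t+1\le2K_t$, it follows that $\mathbb E[U_t^2\mid A_t=a]\le2/p_a^2$. The three groups are independent given $A_t$, so
$$\mathbb E[\hat\Delta_t\mid S_t,A_t]=\varphi_t\Delta_t,\qquad \mathbb E[\hat\Delta_t^2\mid S_t]\le\sum_a\frac2{p_a}\Big((q_a-p_a)^2+\frac{q_a+p_a}\ell\Big)\le2\chi_t^2+\frac4{\eta\ell}.$$
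Because $\varphi_t$ depends only on $S_t$, the $\hat\Delta_t$ are martingale differences. Since $\ell\ge k/5$, their conditional variances sum to at most $V$. Lemma 2 now gives the bound on $\mathbb E[G_J^2]$.

For the bias, let $\tilde Q$ be the law of a case under the policies $\tilde q_t:=(1-\varphi_t)p_t+\varphi_tq_t$. Put $\tilde\tau:=\mathbb E_{\tilde Q}[Y]-\mathbb E_P[Y]$, and note that $d\tilde Q/dP=\prod_t(1+\varphi_t\Delta_t)$. Given the case, the $\hat\Delta_t$ are independent, and $e_j$ is affine in each argument. Therefore
$$\tilde\tau-\mathbb E[\hat\tau_J]=\mathbb E\Big[\big(Y-\tfrac12\big)\sum_{j>J}e_j(\varphi_1\Delta_1,\dots,\varphi_H\Delta_H)\Big].$$
By Cauchy–Schwarz and Lemma 2, this is at most $\frac12(\sum_{j>J}v^j/j!)^{1/2}$ in absolute value.

Next, $\tilde q_t\ge(1-\varphi_t)p_t$ and $q_t-\tilde q_t=(1-\varphi_t)(q_t-p_t)$, so
$$\mathrm{KL}(q_t\,\|\,\tilde q_t)\le\sum_a\frac{(q_a-\tilde q_a)^2}{\tilde q_a}\le(1-\varphi_t)\chi_t^2\le\beta\chi_t^2.$$
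Since $Q\ll P$, Assumption 2 also holds $Q$-almost surely. The chain rule gives $\mathrm{KL}(Q\|\tilde Q)\le\beta v$, and Pinsker's inequality gives $|\tau-\tilde\tau|\le\sqrt{\beta v/2}$.

With recorded propensities, we have $\mathbb E[\hat\Delta_t\mid S_t,A_t]=\Delta_t$ and
$$\mathbb E[\hat\Delta_t^2\mid S_t]=\chi_t^2+\sum_a\frac{q_a(1-q_a)}{kp_a}\le\chi_t^2+\frac1{\eta k}.$$
The same argument then applies with $\tilde Q=Q$. ∎

### B.2 A model with hidden signs

Put $v_0:=\min\{v,1/2\}$ and $\alpha:=\sqrt{v_0/H}$. Let the features be constant and the actions be $\pm1$. Let $\xi_1,\dots,\xi_H$ be hidden independent uniform signs, and set
$$p_t(a\mid S_t)=\tfrac12,\qquad q_t(a\mid S_t)=\tfrac12(1+\alpha\xi_ta).$$
Then $\sum_t\chi_t^2=v_0$. Write $\zeta_t:=\xi_tA_t$. Under $P$, the $\zeta_t$ are independent uniform signs, independent of the actions. Under $Q$, they are independent with mean $\alpha$.

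Source opinions carry no information about $\zeta$. A target opinion at time $t$, multiplied by $A_t$, equals $o\in\{-1,1\}$ with probability $(1+\alpha\zeta_to)/2$. If $\zeta_t$ has posterior mean $\mu$, observing $o$ updates it to $\mu'=(\mu+\alpha o)/(1+\alpha\mu o)$. Hence, conditionally on the earlier observations,
$$\mathbb E[\mu'-\mu]=0,\qquad\mathbb E[(\mu'-\mu)^2]=\frac{\alpha^2(1-\mu^2)^2}{1-\alpha^2\mu^2}\le\alpha^2.\tag{2}$$

### B.3 Exact domain pivots

**Proof of Proposition 1.** (a) Given $S_t$, the event $\{A_t=a,\ T_t=u,\ L_t=l\}$ has the following probabilities in the source and target domains, respectively:
$$\binom{u-1}{r-1}\binom ul\,p_a^{r+1}(1-p_a)^{u-r}q_a^l(1-q_a)^{u-l},$$
$$\binom ur\binom{u-1}{l-1}\,p_a^{r+1}(1-p_a)^{u-r}q_a^l(1-q_a)^{u-l}.$$
The second is $l/r$ times the first, also when $l=0$. All other mechanisms are shared by the two domains. So the joint law of the case and $(T_t,L_t)_{t\le H}$ has density ratio $W$. A change of measure by a function of $(X,W)$ leaves the law of $Y$ given $(X,W)$ unchanged, which proves the pivot property.

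In the source domain, given $S_t$ and $A_t=a$, the variable $T_t$ has mean $r/p_a$ and variance $r(1-p_a)/p_a^2$. The expected number of opinions is thus $2\sum_ap_a\cdot r/p_a=2mr$. Given $T_t$, the count $L_t$ is binomial. With $w_a:=q_a/p_a$, it follows that $L_t/r$ has mean $w_a$ and variance $\big(w_a(1-q_a)+w_a^2(1-p_a)\big)/r$. Therefore the variables $L_t/r-1$ are martingale differences, with conditional variance at most
$$\chi_t^2+\frac{2+\chi_t^2}{r}\le2\chi_t^2+\frac2r.$$
Apply Lemma 2 with all $c_j=1$.

(b) Take the model of B.2, and assume $\mathbb E[\omega^2]<\infty$. Let $\mathcal G$ be generated by the actions, $k$ opinions of each kind at each time, and any independent randomness. Then $\omega$ is $\mathcal G$-measurable. Given $\mathcal G$, the $\zeta_t$ are independent, with means $\mu_t$. The $\mu_t$ are i.i.d. and centred, and by (2) their variance $s^2$ lies in $(0,k\alpha^2]$.

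For $I\subseteq\{1,\dots,H\}$, write $\zeta_I:=\prod_{t\in I}\zeta_t$ and $\mu_I:=\prod_{t\in I}\mu_t$. The outcomes $Y=1$ and $Y=(1+\zeta_I)/2$ show that
$$\mathbb E[\omega\mu_I]=\mathbb E[\omega\zeta_I]=\mathbb E_Q[\zeta_I]=\alpha^{|I|}.$$
The variables $\mu_I/s^{|I|}$ are orthonormal, so Bessel's inequality gives
$$\mathbb E[\omega^2]\ge\sum_I(\alpha^2/s^2)^{|I|}\ge(1+1/k)^H.\qquad∎$$

### B.4 The minimax bounds

We use Le Cam's two-point bound. If two models have effects that differ by $\Gamma$, and the laws of the observations have total variation distance $\mathrm{TV}$, then the maximal mean squared error is at least $\Gamma^2(1-\mathrm{TV})/8$. By Pinsker's inequality, this is at least $\Gamma^2/16$ when the Kullback–Leibler divergence is at most $1/4$.

**Proof of Theorem 4.**

*Step 1: upper bound.* Let $k\ge3$. Select each case independently with probability $b/k$, which respects the budget. Divide the sum of $G_J(Y-\frac12)$ over the selected cases by $N$. By Proposition 3, the mean squared error is at most
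$$\beta v+\frac12\sum_{j>J}\frac{v^j}{j!}+\frac1{4N}\sum_{j=1}^J\frac{V^j}{j!}.\tag{3}$$
Note that $V>v$. Take $J$ to be the largest integer $j\ge1$ with $(V/v)^j\le N$, or $J=0$ if there is none. Then (3) is at most
$$\beta v+\sum_{j\ge1}\frac{\min\{v^j,V^j/N\}}{j!}.$$
Since $V\le(2\bar v+20/\eta)\kappa$, the upper bound follows. The same argument covers recorded propensities, for all $k\ge1$.

Without recorded propensities and with $k<3$, use $\hat\tau=0$. Its error is $\tau^2\le\mathrm{KL}(Q\|P)/2\le v/2$, which the first term of $\Phi$ covers.

*Step 2: an outcome of order $j$.* Take the model of B.2 and fix $1\le j\le H$. Put $h:=\lfloor H/j\rfloor\ge H/(2j)$ and $u:=h^{-1/2}$. Split the first $jh$ times into blocks $I_1,\dots,I_j$ of size $h$. For $0\le\delta\le1/2$, let
$$f(\zeta):=\prod_{l=1}^j\sin\Big(u\sum_{t\in I_l}\zeta_t\Big),\qquad Y\sim\mathrm{Ber}\Big(\frac{1+\delta f(\zeta)}2\Big).$$
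If the signs in a block are independent with means $\mu_1,\dots,\mu_h$, the expectation of its sine is
$$g(\mu):=\operatorname{Im}\prod_{t=1}^h(\cos u+\mathrm i\,\mu_t\sin u).$$
We have $g(0)=0$. Each factor has modulus at most one, so $g$ is affine in each coordinate with slope at most $u$ in absolute value.

At $\mu=(\alpha,\dots,\alpha)$, the product has modulus at least $(\cos u)^h\ge1-hu^2/2=1/2$. Its argument is $h\arctan(\alpha\tan u)$. We have $u\le\tan u\le1.56u$ and $\alpha\sqrt h\le2^{-1/2}$, and $\arctan x\ge3x/4$ on $[0,1.11]$. So the argument lies between $\frac34\alpha\sqrt h$ and $\pi/2$. Using $\sin x\ge2x/\pi$, we find $g(\alpha,\dots,\alpha)\ge\alpha\sqrt h/5$.

The effect in this model is $\tau_\delta=\frac\delta2\,g(\alpha,\dots,\alpha)^j$. Hence $\tau_0=0$ and
$$\tau_\delta^2\ge\frac{\delta^2}4\Big(\frac{v_0}{50j}\Big)^j.\tag{4}$$

*Step 3: reduction to posterior means.* Fix a procedure. Its *transcript* consists of its random seed, the $n$ records, and all requests and answers. Let $\mathbb P_\delta$ be the law of the transcript, and let $\mathbb E_0$ denote expectation in the model with $\delta=0$. Write $\zeta^{(i)}$ for the signs of case $i$.

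When $\delta=0$, the outcomes are fair coins, independent of the signs and actions. Each request is a function of what has already been observed, and the likelihood of each answer involves at most one sign. So, after any number of requests, all signs are conditionally independent. Let $M_i:=\mathbb E_0[f(\zeta^{(i)})\mid\text{transcript}]$. Conditioning the likelihood ratio of the complete data on the transcript gives
$$\frac{d\mathbb P_\delta}{d\mathbb P_0}=\prod_{i=1}^n\big(1+\delta(2Y_i-1)M_i\big).$$
Moreover, $\mathbb E_0[(2Y_i-1)M_i]=\mathbb E_0[(2Y_i-1)f(\zeta^{(i)})]=0$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\delta)\le\delta^2\sum_i\mathbb E_0[M_i^2].\tag{5}$$

*Step 4: adaptive requests.* Fix a case $i$. After $s$ requests in total, let $g_l(s)$ be the value of $g$ at the posterior means of block $l$ of this case. Let $\nu_i(s)$ count the requests so far that concern its first $jh$ times. These processes are held constant once the procedure stops, which happens almost surely because the budget is finite. We omit $s$ for the final values. Thus $M_i=\prod_lg_l$ and $\nu_i\le kjh$.

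A request that is not counted by $\nu_i$ changes no $g_l$. A counted request changes at most one of them. By (2) and the slope bound, it does so by a martingale increment with conditional variance at most $\alpha^2/h$. Define
$$\Pi(s):=\prod_{l=1}^j\Big(1+\frac{g_l(s)^2}{k\alpha^2}\Big).$$
After a counted request, the conditional expectation of $\Pi(s+1)$ is therefore at most $(1+1/(kh))\,\Pi(s)$. Whether the next request is counted is known in advance. It follows that $\Pi(s)e^{-\nu_i(s)/(kh)}$ is a nonnegative supermartingale that starts at $1$. By Fatou's lemma,
$$\mathbb E_0\big[(\Pi-1)e^{-\nu_i/(kh)}\big]\le\mathbb E_0\big[1-e^{-\nu_i/(kh)}\big]\le\frac{\mathbb E_0[\nu_i]}{kh}.$$
On the left, $\Pi-1\ge M_i^2/(k\alpha^2)^j$ and $e^{-\nu_i/(kh)}\ge e^{-j}$. We now sum over cases, using $\sum_i\mathbb E_0[\nu_i]\le bnH$, $k\alpha^2=v_0/\kappa$ and $H/h\le2j\le2^j$. This gives
$$\sum_i\mathbb E_0[M_i^2]\le\Big(\frac{ev_0}\kappa\Big)^j\,\frac{bnH}{kh}\le N\Big(\frac{2ev_0}\kappa\Big)^j.\tag{6}$$

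*Step 5: lower bound for the sum.* Choose
$$\delta^2:=\frac14\min\Big\{1,\ \frac1N\Big(\frac{\kappa}{2ev_0}\Big)^j\Big\}.$$
By (5) and (6), the divergence is at most $1/4$. Combine the two-point bound with (4), and use $j^j\le e^jj!$ and $v_0\ge v/(2\bar v)$. With $c_0:=1/(200e^2\bar v)$, we obtain
$$256\,R\ge y_j:=\frac{c_0^j}{j!}\min\Big\{v^j,\frac{\kappa^j}N\Big\}\qquad(1\le j\le H).$$
For $j\ge H$, we have $y_{j+1}/y_j\le c_0\max\{v,\kappa\}/(j+1)\le1$, so the inequality holds for every $j\ge1$. Hence $256R\ge\sum_{j\ge1}2^{-j}y_j$, which is the sum in $\Phi(c_0/2)$. The source propensities in these models equal $1/2$, so the bound remains valid when they are recorded.

*Step 6: lower bound for the first term.* Take actions $\pm1$ and constant features, and let both policies be uniform after time $1$. Put $d:=k+1$. Draw a hidden index $I\in\{0,\dots,d\}$, with $P(I=i)$ proportional to $\binom di/(2d+i)$. Put $x_i:=(2d+i)/(6d)\in[1/3,1/2]$. For $\delta\in\{0,1\}$, let
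$$p_1(1\mid S_1)=x_I,\qquad q_1(1\mid S_1)=x_I+\frac{\sqrt{v_0}}3,\qquad Y\sim\mathrm{Ber}\Big(\frac{1+\delta(-1)^I\mathbf 1\{A_1=1\}}2\Big).$$
Both models are in $\mathcal M$, since $\chi_1^2\le v_0/2$.

Given $I=i$, the probability of $A_1=1$ together with any specified list of at most $k$ answers at time $1$ is $x_i\pi(x_i)$, for a polynomial $\pi$ of degree less than $d$. So the part of the probability of any observation of a case that depends on $\delta$ is a multiple of
$$\sum_{i=0}^d(-1)^i\binom di\pi(x_i)=0.$$
Given the seed, the likelihood of a transcript is the product of these probabilities over the cases. The two models therefore give the same transcript law.

Their effects differ by $\frac16\sqrt{v_0}\,\mathbb E[(-1)^I]$. We have
$$\sum_{i=0}^d\frac{(-1)^i\binom di}{2d+i}=\int_0^1z^{2d-1}(1-z)^d\,dz=\frac1{2d\binom{3d}d}\ge\frac{8^{-d}}{2d},$$
while the normalising constant of the law of $I$ is at most $2^d/(2d)$. Thus $\mathbb E[(-1)^I]\ge16^{-d}$, and $R\ge v_0\,256^{-(k+1)}/576$. Averaging this bound with that of Step 5 gives $R\ge c\,\Phi(c)$ for a sufficiently small $c$. ∎

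**Proof of Corollary 5.** Here $N=n$.

(a) Suppose that $k\to\infty$ and $\log n/\log\kappa\to\infty$. Since $\kappa\ge2$, we have $\kappa^j/n\to0$ for each $j$, so $\Phi(C)\to0$ by dominated convergence. Conversely, if one of the two conditions fails, then along a subsequence either $k$ is bounded or $n\le\kappa^J$ for a fixed $J\ge1$. In both cases one term of $\Phi(c)$ stays bounded away from zero.

(b) The lower bound is the term $j=J$ of Theorem 4. For the upper bound, apply Proposition 3 to $\hat\tau_{J-1}$. Its variance tends to zero, and so does $\beta$.

(c) The choice of $k$ ensures that $\beta v\le\varepsilon^2/4$. Let $J_+$ be the least $J$ with $\sum_{j>J}v^j/j!\le\varepsilon^2/2$. By (3), $n_\varepsilon(H)=O(H^{J_+})$ as $H\to\infty$.

Let $J_-$ be the largest $J$ with $c(cv)^J/J!>\varepsilon^2$. By Theorem 4, $R\le\varepsilon^2$ forces $n\ge(\kappa/v)^{J_-}$. Both limits therefore lie in $[J_-,J_+]$. By Stirling's formula,
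$$J_\pm\log J_\pm+O(J_\pm)=2\log(1/\varepsilon)$$
as $\varepsilon\to0$, which gives the claim. ∎

**Proof of Theorem 6.** As in Step 1, the estimator $\hat\tau=0$ has risk at most $v/2$. For the other upper bound, put
$$r:=\max\{H,\lfloor b/(2m)\rfloor\},\qquad \lambda:=\min\{1,b/(2mr)\}.$$
Select each case independently with probability $\lambda$, and divide the sum of $(W-1)(Y-\frac12)$ over the selected cases by $n\lambda$. By Proposition 1(a), this procedure respects the budget and is unbiased. Its variance is at most
$$\frac{e^{2v+2H/r}-1}{4n\lambda}\lesssim\frac{v+H/r}{n\lambda}\lesssim\frac vn+\frac H{nb}.$$
For the last step, note that $\lambda=1$ and $r\ge b/(4m)$ if $b\ge2mH$. Otherwise $r=H$ and $\lambda=b/(2mH)$. In both cases we use $m\le1/\eta$.

For the lower bound, use Steps 2 and 3 with $j=1$ and $h=H$. These steps do not need a bound on $k$. As in Step 4, $M_i$ is the final value of a bounded martingale that starts at zero and gains conditional variance at most $\alpha^2/H=v_0/H^2$ with each request on case $i$. Also $|M_i|\le1$. Hence
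$$\sum_i\mathbb E_0[M_i^2]\le\min\{n,\ v_0nb/H\}.$$
Take $\delta^2:=\frac14\min\big\{1,\max\{1/n,\ H/(v_0nb)\}\big\}$. By (5), the divergence is at most $1/4$. The two-point bound and (4) then give
$$R(n,b,\infty)\gtrsim\min\Big\{v_0,\ \max\Big\{\frac{v_0}n,\frac H{nb}\Big\}\Big\}.$$
Since $v_0\ge v/(2\bar v)$, this proves the stated rate. The last assertion of the theorem follows because the total budget is $bnH$. ∎
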